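# The Limits of p-Value Ensembles for Conditional Independence Testing under Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ensemble Conditional Independence Test (E-CIT) of Guan and Kuang runs a base test on $K$ subsets of size $m$ and combines the p-values. Its analysis assumes identically distributed subsets. We determine, up to logarithmic factors, how many subsets are needed to detect dependence of size $\varepsilon$ when each subset has its own unknown law. In our model $X$ and $Y$ are binary, $Z\in[0,1]^d$ has a density bounded above and below, and the conditional laws are $s$-Hölder with $s\le1$. Let $M=\varepsilon^{-d/(2s)}$ and $6\le m\le M/\varepsilon^2$. For $m\ge M$, every test needs $\varepsilon^{-4}(M/m)^2$ subsets, and E-CIT with a suitable base test attains this. For $m<M$, the best test needs $\varepsilon^{-4}(M/m)^4$ subsets, but the best p-value ensemble needs $\varepsilon^{-4}(M/m)^8$. The last bound covers all valid base tests and every combination rule that is valid for arbitrary independent p-values. The gap closes if the subsets report e-values or are allowed to abstain.

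## 1 Introduction

Constraint-based causal discovery is built on conditional independence tests (CITs), which decide between

$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{and}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$

Many CITs are expensive on large samples. Guan and Kuang (2025) therefore proposed E-CIT, which tests small subsets separately and merges the p-values through a stable distribution. The design is plug-and-play: the base test only has to supply valid p-values, and the combination rule needs to know nothing else about it.

Their Appendix F raises two questions. One is how aggregation compares with a single test on all the data. The other is what happens when the mechanism drifts, as it may across sites or time periods. Drift is the setting in which aggregation should be hardest to beat, since one subset then says nothing about the nuisance functions of another. We ask whether some choice of base test and combination rule is optimal in this setting.

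The answer depends on the subset size. We take binary $X,Y$, Hölder conditional laws of order $s\le 1$, and an unknown density of $Z\in[0,1]^d$ bounded above and below. The law may change arbitrarily within this model from one subset to the next. Our contributions, with rates stated up to logarithmic factors, are the following.

- We find the number of subsets needed by the best of all tests (Theorem 1). A product of e-values attains it, and so does a version of E-CIT in which subsets may abstain.
- We find the number needed by the best p-value ensemble (Theorem 2). The rule need not be additive, monotone or continuous. The two numbers agree for $m\ge\varepsilon^{-d/(2s)}$ and separate polynomially below this size.
- For fixed $m\ge6$, the two numbers are $\varepsilon^{-4-2d/s}$ and $\varepsilon^{-4-4d/s}$. In any dominated testing problem under drift, the loss from using p-values is at most quadratic (Proposition 1). Conditional independence approaches this worst case as $d/s$ grows.

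## 2 Related Work

### 2.1 Conditional Independence Testing

Shah and Peters (2020) show that CITs with continuous $Z$ require restrictions on the null. For i.i.d. data with finite alphabets and $d=s=1$, Neykov et al. (2021) prove that the optimal sample size is of order $\varepsilon^{-5/2}$, building on a four-sample statistic of Canonne et al. (2018). Kim et al. (2022) and Chen et al. (2026) study calibration by local permutations. Our base test takes two ideas from this line of work. Four nearby observations estimate a squared covariance, and the bias from binning is a product of two errors.

Our lower bound for large subsets uses the random bumps of Ingster (1987). For small subsets we perturb several nuisance functions jointly so that isolated observations carry no information, an idea from Robins et al. (2009) that also underlies Kennedy et al. (2024). Here we must hide close pairs and most triples as well. We do so with a multiscale prior based on the combination formula of Smolyak (1963). Related hyperbolic truncations appear in the estimators of Robins et al. (2008).

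### 2.2 Combination Test

The closest lower bounds are those of Szabó et al. (2023). They treat independent studies of one Gaussian mean, with a simple null and Hölder continuous combination functions. When the number of studies is moderate, combining gains the square root of what pooling gains. Our rate for large subsets is the analogue. In their model, p-value methods attain the lower bounds that also govern the standard e-value methods.

That product tests are essentially optimal between convex sets of laws is classical (Le Cam, 1986), and multiplying e-values is standard (Vovk and Wang, 2021; Grünwald et al., 2024). It is also known that particular procedures lose power on discrete or uninformative p-values, and that discarding or weighting them helps (Tarone, 1990; Liu et al., 2014; Rubin-Delanchy et al., 2019). Our abstention device is of this kind. To our knowledge, the rates under drift are new, as is the polynomial loss for every choice of base CIT and combination rule.

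## 3 Method

### 3.1 Ensemble Testing under Drift

Fix $d\ge1$ and $s\in(0,1]$. Let $\lambda$ be the uniform law on $\{-1,1\}^2\times[0,1]^d$.

**Definition 1 (Model).** The class $\mathcal P$ consists of the laws with $\lambda$-density

$$g(z)\big[(1+xa(z))(1+yb(z))+xy\,\psi(z)\big],$$

where $1/2\le g\le2$ and each $f\in\{a,b,\psi\}$ satisfies $|f(z)-f(z')|\le\|z-z'\|_\infty^s$. Set

$$\mathcal P_0=\{P\in\mathcal P:\psi\equiv0\},\qquad \mathcal P_1(\varepsilon)=\{P\in\mathcal P:\mathbb E_P|\psi(Z)|\ge\varepsilon\}.$$

Here $g$ is the density of $Z$, $a$ and $b$ are the conditional means, and $\psi$ is the conditional covariance. The quantity $\mathbb E_P|\psi(Z)|$ is the $L^1$ distance from $P$ to the conditionally independent law with the same $g,a,b$.

**Definition 2 (Testing under drift).** We observe $K$ independent subsets. Subset $k$ consists of $m$ i.i.d. draws from $P_k$. Under the null every $P_k$ lies in $\mathcal P_0$, and under the alternative every $P_k$ lies in $\mathcal P_1(\varepsilon)$. A test *succeeds* if it has level $0.05$ and power at least $0.9$, uniformly over these choices.

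Call a variable $p\in[0,1]$ *super-uniform* if $\Pr(p\le u)\le u$ for all $u\in[0,1]$.

**Definition 3 (p-value ensemble).** A p-value ensemble has two parts.

1. For each $k$, a base test computes $p_k$ from subset $k$ and private randomness. The output is super-uniform whenever $P_k\in\mathcal P_0$.
2. The ensemble rejects with probability $\Psi(p_1,\dots,p_K)$. The measurable rule $\Psi:[0,1]^K\to[0,1]$ has mean at most $0.05$ on all independent super-uniform inputs.

The base tests may differ, and everything may depend on $d,s,\varepsilon,m,K$. Every monotone rule calibrated on uniform inputs qualifies. This includes the symmetric stable rules of E-CIT, the classical rules of Fisher, Tippett and Stouffer, and non-additive rules such as Simes and one-sided Berk–Jones.

Write $\ell=\log(1/\varepsilon)$, $M=\varepsilon^{-d/(2s)}$ and $N=M/\varepsilon^2$. **Throughout, $\varepsilon\le\varepsilon_0(d,s)$ and $6\le m\le N$.** Constants depend only on $d$ and $s$. Define

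$$\delta=\varepsilon^2\min\{m/M,(m/M)^4\},\qquad v=\min\{1,(m/M)^4\},$$

so that $\delta\le v\le1$. The two rates are

$$K_\star=\frac v{\delta^2}=\varepsilon^{-4}\max\Big\{\frac{M^2}{m^2},\frac{M^4}{m^4}\Big\},\qquad K_{\rm p}=\frac1{\delta^2}=\varepsilon^{-4}\max\Big\{\frac{M^2}{m^2},\frac{M^8}{m^8}\Big\}.$$

### 3.2 The Information in One Subset

Two lemmas describe a single subset. All proofs are in Appendix B.

**Lemma 1.** *There are constants $0<c_0\le1\le C_0$ and a randomized statistic $S\in[-1,1]$ of one subset, computable in $O(m\log m)$ operations, such that*

$$\mathbb E_PS\le0\ \text{ on }\mathcal P_0,\qquad \mathbb E_PS\ge c_0\delta\ \text{ on }\mathcal P_1(\varepsilon),\qquad \mathbb E_P|S|\le C_0v\ \text{ on }\mathcal P.$$

The *mixture* of a prior $\Pi$ is $\int P^{\otimes m}\,d\Pi(P)$. A quantity is *negligible* if it is $O(\varepsilon^A)$ for every $A$, uniformly in $m$.

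**Lemma 2.** *There is a constant $C$ such that the following holds whenever $\Delta:=\ell^C\delta\le1/2$. There are priors $\Pi_-,\Pi_+$ on $\mathcal P_0$, a prior $\Pi_*$ on $\mathcal P$ with negligible mass outside $\mathcal P_1(\varepsilon)$, and an event $\mathcal G$ whose complement is negligible under all three mixtures. The densities $q_-,q_+,q_*$ of the mixtures conditioned on $\mathcal G$ satisfy*

$$\chi^2(q_+\,\|\,q_*)\le\ell^C\delta^2/v, \tag{1}$$

$$(1-\Delta)\,q_-\le q_*\le(1+\Delta)\,q_+ . \tag{2}$$

*Every law drawn from these priors has $\lambda$-density in $[1-1/\ell,\,1+1/\ell]$.*

Inequality (1) limits all tests. The pointwise bounds (2) limit the whole distribution of a valid p-value, including both tails.

### 3.3 Combining the Subsets

**Definition 4 (Three ensembles).** Let $S_k$ be the statistic of Lemma 1 on subset $k$. Given a sign $\sigma_k$, draw $p_k$ uniformly from $(0,\frac12)$ if $\sigma_k=1$ and from $(\frac12,1)$ otherwise.

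- The *plain ensemble* draws $\sigma_k$ with mean $S_k$ and applies Stouffer's rule, rejecting if $\sum_k\Phi^{-1}(p_k)\le\sqrt K\,\Phi^{-1}(0.05)$. Here $\Phi$ is the standard normal distribution function. This is E-CIT with stability parameter $2$.
- In the *abstaining ensemble*, subset $k$ reports with probability $|S_k|$, using $\sigma_k=\operatorname{sign}S_k$. Stouffer's rule is applied to the reported p-values only. If there are none, the test accepts.
- The *product ensemble* rejects if $\prod_k(1+\eta S_k)\ge20$, where $\eta=c_0\delta/(2C_0v)$. Each factor is an e-value: it is nonnegative and has null mean at most one.

**Theorem 1 (All tests).** *For the problem of Definition 2, there is a constant $C$ such that:*

1. ***Attainment.*** *If $K\ge CK_\star$, the abstaining and product ensembles succeed.*
2. ***Lower bound.*** *If $K\le K_\star/\ell^C$, every level-$0.05$ test based on the full data has power at most $0.05+1/\ell$ against some alternative.*

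**Theorem 2 (All p-value ensembles).** *For the problem of Definition 2, there is a constant $C$ such that:*

1. ***Attainment.*** *If $K\ge CK_{\rm p}$, the plain ensemble, which is a p-value ensemble, succeeds.*
2. ***Lower bound.*** *If $K\le K_{\rm p}/\ell^C$, every p-value ensemble has power at most $0.05+1/\ell$ against some alternative.*

**Remark 1.** The ratio $K_{\rm p}/K_\star=1/v$ has an informal explanation. When $m<M$, only about a fraction $v$ of the subsets contain four suitably close points. The others must still report a p-value. If they report uniform noise, they drown the informative subsets. They could instead leave the smallest p-values to the informative subsets. But the informative fraction depends on the unknown density $g$, and allowing for its largest value costs more than the signal is worth. Inequality (2) shows that no other strategy avoids this loss.

**Remark 2.** The abstaining and product ensembles are also plug-and-play. The first accepts any p-values that are valid conditionally on being reported, and the second accepts any e-values. An abstention or an e-value can be encoded as a p-value, but the rule that decodes it is then invalid for other p-values.

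**Remark 3.** The lower bounds need very little drift, since all the hard laws have density $1+o(1)$ relative to $\lambda$. The priors do not depend on the procedure. Theorem 2 therefore also covers a random seed shared by all subsets, provided Definition 3 holds given the seed.

The next result bounds the loss in any problem of this form.

**Proposition 1.** *Replace $\mathcal P_0$ and $\mathcal P_1(\varepsilon)$ by any two classes dominated by a common $\sigma$-finite measure. If some test succeeds under drift with $K$ subsets, then a p-value ensemble succeeds with $\lceil CK^2\rceil$ subsets, where $C$ is absolute.*

## 4 Consequences for Fixed Subset Size

E-CIT obtains linear running time by fixing $m$. Table 1 gives the resulting total sample sizes. Its first row follows from Theorem 1, with $m=\lfloor N\rfloor$ for the upper bound and $K=1$ for the lower bound. For $d=s=1$ it agrees with Neykov et al. (2021).

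**Table 1.** Necessary and sufficient sample size, up to logarithmic factors.

| Setting | Procedures | General $d,s$ | $d=s=1$ |
|---|---|---|---|
| No drift | all tests | $\varepsilon^{-2-d/(2s)}$ | $\varepsilon^{-5/2}$ |
| Drift, fixed $m\ge6$ | all tests | $\varepsilon^{-4-2d/s}$ | $\varepsilon^{-6}$ |
| Drift, fixed $m\ge6$ | p-value ensembles | $\varepsilon^{-4-4d/s}$ | $\varepsilon^{-8}$ |

The second row is attained in linear time, so the loss in the third row comes from the p-value interface. The ratio of the last two exponents is $(2s+2d)/(2s+d)$, which tends to $2$. The exponent in Proposition 1 therefore cannot be lowered.

## 5 Discussion

In this model, dividing and aggregating loses at most logarithmic factors under drift. For $m\ge M$, p-values are an adequate summary. For smaller subsets they lose a factor $(M/m)^4$, up to logarithms, and one further bit per subset removes the loss.

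*Applicability and Scope.* The subsets are the known groups within which the law is constant. The lower bounds use drift and make no claim about ensembles on i.i.d. data. They do extend to continuous responses: multiply $X$ and $Y$ by independent uniform variables on $(0,1)$, and take any model containing the resulting laws.

*Practical Implementation.* The results suggest letting a base test signal that its subset is uninformative. Our base test is tuned to $s$ and $\varepsilon$, and its constants are not optimized. We report no experiments.

*Limitations and Future Directions.* The logarithmic gaps remain open, as do smoothness $s>1$ and unknown change points. The construction for small subsets uses a rough, unknown density of $Z$, and the rates may change if that density is known.

## A Standard Tools

**(T1)** If $K\chi^2(P\|Q)\le1$, then $\mathrm{TV}(P^{\otimes K},Q^{\otimes K})\le\frac12\sqrt{(1+\chi^2)^K-1}\le\sqrt{K\chi^2}$.

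**(T2)** (Bonami, 1970.) For independent fair signs $\xi_i$, real coefficients $f_E$ and $q\ge2$,

$$\Big\|\sum_Ef_E\prod_{i\in E}\xi_i\Big\|_q^2\le\sum_E(q-1)^{|E|}f_E^2 .$$

**(T3)** (Le Cam; see Kraft, 1955.) For two classes of laws dominated by a common $\sigma$-finite measure, $\sup_{0\le\phi\le1}(\inf_Q\mathbb E_Q\phi-\sup_P\mathbb E_P\phi)$ equals the total variation distance between their convex hulls.

**(T4)** A binomial variable $B$ with mean $\mu$ satisfies $\Pr(B\ge\lfloor\mu\rfloor)\ge1/2$ and $\Pr(B\ge t)\le(e\mu/t)^t$. With at least two trials, $\Pr(B\ge2)\ge c\min(1,\mu)^2$ for an absolute $c>0$.

## B Omitted Proofs

### B.1 Proof of Lemma 1

Write $[x]=\max(-1,\min(x,1))$.

**Lemma B.1.** *Let $A_1,\dots,A_T$ be independent signs with means $\mu_i\ge0$, and let $w>0$. Then $F=\mathbb E\big([\sum_i A_i/w]\big)$ is nondecreasing in each $\mu_i$, and $0\le F\le\sum_i\mu_i/w$. If $w\ge4\sqrt T$, then $F\ge\frac12\min(\sum_i\mu_i/w,\frac14)$.*

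*Proof.* Assume $T\ge1$. The function $F$ is affine in each $\mu_i$ and vanishes at $\mu=0$. With $R_i=\sum_{i'\ne i}A_{i'}$,

$$\Pr(|R_i|\le w-1)/w\le\partial F/\partial\mu_i\le1/w .$$

If $w\ge4\sqrt T$ and $\sum\mu_i\le w/4$, then $\mathbb ER_i^2\le w^2/8$ and $w-1\ge3w/4$. The probability on the left is then at least $7/9$. Integrate along the ray from $0$, and use monotonicity when $\sum\mu_i>w/4$. ∎

Let $\vartheta\le1/32$ be a small constant, chosen at the end. Until then, $c$ and $C$ are absolute and do not depend on $\vartheta$.

Define $h$ by $h^{-1/2}=\lceil(\vartheta\varepsilon)^{-1/(2s)}\rceil$. Divide $[0,1]^d$ into *boxes* of side $\sqrt h$, and divide these into *cells* of side $h$. There are $D=h^{-d}$ cells and $\sqrt D$ boxes, with $\sqrt D$ cells per box. Note that $h^s\le\vartheta\varepsilon$ and $\sqrt D\ge M$.

**Step 1: Matching.** Let $m_1=\lfloor m/3\rfloor$ and $r=\max(1,\lfloor m_1/(4D)\rfloor)$. Call the first $m_1$ observations *primaries* and the next $2m_1$ *helpers*. The *labels* are the cells of the primaries and the boxes of the helpers.

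A cell is a *candidate* if it contains at least $2r$ primaries. If a box has at least $2r$ helpers per candidate, its candidates are *complete*. In each complete cell, match $2r$ primaries to helpers of that box, in index order and using no helper twice. Sorting the labels finds this matching.

Put $\pi=\min(1,m/D)^2\min(1,m/\sqrt D)^2$. For distinct cells $j,j'$,

$$c\pi\le\Pr(j\text{ complete})\le C\pi,\qquad\Pr(j,j'\text{ complete})\le C\pi^2. \tag{3}$$

Each complete cell needs two primaries and two helpers of its own. The upper bounds follow from separate union bounds for the primaries and the helpers, which are independent.

For the lower bound, (T4) shows that $j$ is a candidate with probability at least $c\min(1,m/D)^2$. Let $J$ be its box, and condition on the indices of the first $2r$ primaries in $j$. The number of primaries in $J$ is then stochastically at most $2r+\mathrm{Bin}(m_1,P(Z\in J))$. The first $m_1$ helpers put at least $2r$ points in $J$ with probability at least $c\min(1,m/\sqrt D)^2$. By symmetry, the count from the other $m_1$ helpers is at least the binomial term with probability at least $1/2$. On these events $J$ has at least as many helpers as primaries, so $j$ is complete.

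**Step 2: The mean in a cell.** For each matched pair compute $(X-X')(Y-Y')/4$, replacing $0$ by a fair sign. Given the labels, these signs are independent. Those of cell $j$ have a mean $\mu_j$ that depends only on $P$ and $j$. We have

$$\mathbb E[(X-X')(Y-Y')\mid Z,Z']=\psi(Z)+\psi(Z')+(a(Z)-a(Z'))(b(Z)-b(Z')).$$

Hence $|4\mu_j-\psi_j-\psi_J|\le h^s$, where $\psi_j$ and $\psi_J$ are the $P$-averages of $\psi$ over the cell and its box. Under the null, $|\mu_j|\le\vartheta\varepsilon$. In general, $\mu_j$ varies by at most $h^{s/2}$ within a box.

Now let $P\in\mathcal P_1(\varepsilon)$. Taking $P$-averages over the cells of one box gives

$$\operatorname{avg}|\psi_j+\psi_J|\ge\max\{2|\psi_J|,\ \operatorname{avg}|\psi_j|-|\psi_J|\}\ge\tfrac23\operatorname{avg}|\psi_j| .$$

Thus $\sum_jP(Z\in j)|4\mu_j|\ge\frac23(\varepsilon-h^s)-h^s\ge\varepsilon/2$, and so $\sum_j|\mu_j|\ge D\varepsilon/16$. We claim that

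$$\sum_j\min(r\mu_j^2,1)\ge c\,rD\varepsilon^2. \tag{4}$$

For $r=1$ this is Cauchy–Schwarz. For $r>1$ we have $rD\varepsilon^2\le m\varepsilon^2\le\sqrt D$, so (4) holds if at least $\sqrt D$ cells have $r\mu_j^2>1$. Otherwise every box has a cell with $r\mu_j^2\le1$, and therefore every cell has $|\mu_j|\le r^{-1/2}+h^{s/2}$. Since $D^{-1/2}\le h^{s/2}$,

$$\sum_j\min(|\mu_j|,r^{-1/2})\ge D\varepsilon/16-\sqrt D\,h^{s/2}\ge D\varepsilon/16-Dh^s\ge D\varepsilon/32 .$$

Cauchy–Schwarz again gives (4).

**Step 3: Squaring.** Split the $2r$ signs of a complete cell into two halves. For each half compute $[\text{sum}/(4\sqrt r)]$ and round it randomly to a sign with that mean. Let $B_j$ be the product of the two results. By Lemma B.1 and symmetry, its conditional mean $\beta_j$ satisfies

$$\min(r\mu_j^2,1)/64\le\beta_j\le r\mu_j^2 .$$

**Step 4: Summing.** For a large absolute constant $w_0$, set

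$$w=w_0\sqrt{1+\pi D},\qquad S_0=\Big[\sum_{j\text{ complete}}B_j/w\Big],\qquad\Gamma=\frac{\pi rD}{\sqrt{1+\pi D}} .$$

Checking the ranges $m\le\sqrt D$, $\sqrt D<m\le D$ and $m>D$ gives $\Gamma\asymp\min\{m/\sqrt D,(m/\sqrt D)^4\}$. In particular $\varepsilon^2\Gamma\le C$. Under the null, Lemma B.1 and (3) give $\mathbb ES_0\le C\vartheta^2\varepsilon^2\Gamma$.

Under the alternative, (4) and monotonicity let us decrease the $\beta_j$ until $\sum_j\beta_j=c\,rD\varepsilon^2$. Let $T$ be the number of complete cells, and let $R$ be the sum of their $\beta_j$. Conditionally on $j$ being complete, (3) bounds their means by

$$1+C\pi D\le Cw^2/w_0^2\qquad\text{and}\qquad 1+C\pi\sum_{j'}\beta_{j'}\le Cw/w_0,$$

respectively. For large $w_0$, Markov's inequality gives $T\le w^2/16$ and $R\le w/4$ with conditional probability at least $1/2$. By Lemma B.1, the mean of $S_0$ given the labels is at least $R/(2w)$ on this event and is always nonnegative. Hence

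$$\mathbb ES_0\ge\frac1{4w}\sum_j\beta_j\Pr(j\text{ complete})\ge c\,\varepsilon^2\Gamma=:2\theta,$$

where $c$ is taken small enough that $\theta\le1$.

Choose $\vartheta$ so that the null bound is at most $\theta$, and set $S=(S_0-\theta)/2$. Now $\sqrt D\asymp M$, so $\theta\asymp\delta$. Finally, $\mathbb E|S|\le\Pr(T\ge1)+\theta\le\min(1,C\pi D)+\theta\le C_0v$. ∎

### B.2 Proof of Lemma 2

For a dyadic cube $I$ of side $|I|$, let

$$\varphi_I(z)=\min\{1,\ \ell^2\operatorname{dist}_\infty(z,\mathbb R^d\setminus I)/|I|\}.$$

A sum $\sum_I\theta_I\varphi_I$ over cubes of one size, with $|\theta_I|\le1$, is bounded by $1$ and is $\ell^2/|I|$-Lipschitz. Its $s$-Hölder constant is therefore at most $2\ell^2|I|^{-s}$.

We split the proof at $m=M\ell^{-C_1}$, for a large constant $C_1$.

#### Small subsets: $m<M\ell^{-C_1}$

The constants in this part do not depend on $C_1$. Steps 1–4 build a null and an alternative that agree except on rare configurations. Step 5 changes the weight of exactly those configurations, which yields (2).

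**Step 1: Scales.** Let $H$ be the largest power of two with $H^d\le m^{-1}\ell^{-10d/s}$. Let $h$ be the smallest power of two with $h^s\ge4\ell^{16}\varepsilon$. Define $L$ by $2^L=H^2/h$. For large $C_1$ we have $1\le L=O(\ell)$. Put

$$H_i=2^{-i}H,\qquad\gamma=\ell^{-4},\qquad\beta=\ell^{-8}h^s,\qquad A=4\ell^{-16}h^s,\qquad k_0=\lceil\ell^2\rceil .$$

Then $16\varepsilon\le A\le32\varepsilon$, $h=HH_L$ and $H\le H^s\le\ell^{-10}$.

Dyadic cubes of side $H_i$ have *level* $i$. Those of level $0$ are *tiles*, and those of side $h$ are *cells*. Write $I_i(j)$ for the level-$i$ cube containing cell $j$. Call $j$ *active* if $\varphi_{I_i(j)}=1$ on $j$ for all $0\le i\le L$. The fraction of inactive cells is at most $2d(L+1)(\ell^{-2}+H)=o(1)$.

**Step 2: Two random functions.** Let $\mathcal T$ be the set of pairs $t=(t_1,t_2)$ of nonnegative integers with sum $L$ or $L-1$. Put $\varsigma_t=1$ in the first case and $\varsigma_t=-1$ in the second. Since $H_{t_1}H_{t_2}\ge h$, we can choose $0<\alpha_{t,\nu}\le\ell^{-4}H_{t_\nu}^s$ with $\alpha_{t,1}\alpha_{t,2}=\beta$. Define

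$$a(z)=\sum_{t\in\mathcal T}\sum_{\nu=1}^2\alpha_{t,\nu}\sum_{I\text{ of level }t_\nu}\theta_{t,\nu,I}\,\varphi_I(z),$$

where the coefficients are independent and uniform on $[-1,1]$. Those with a given $(t,\nu)$ form a *layer*. Define $b$ in the same way from an independent copy $\theta'$. Both functions have Hölder constant $O(1/\ell)$ and are bounded by $\ell^{-10}$.

An active cell $j$ lies under $n=4L+2$ coefficients $\theta^j_{t,\nu}$, one per layer. Let $\chi(u)=1-u^{2n}$, and set

$$\chi_j(\theta)=\prod_{t,\nu}\chi(\theta^j_{t,\nu}),\qquad\mathcal D_j=\sum_t\varsigma_t\frac{\partial^2}{\partial\theta^j_{t,1}\,\partial\theta^j_{t,2}},\qquad W_j=\ell^{-8}\,(\mathcal D_j\chi_j)(\theta)\,(\mathcal D_j\chi_j)(\theta').$$

We have $\mathbb E\chi_j=(1-\frac1{2n+1})^n\ge1/2$. Also $|\mathcal D_j\chi_j|=O(\ell^3)$, so $|W_j|\le1$.

Given $\theta,\theta'$, draw signs $(u_j,u_j')$ independently over the active cells. Their probabilities are $(1+W_ju_ju_j')/4$ in the null construction and $(1-W_ju_ju_j')/4$ in the alternative construction. Let $\omega_j$ be $\sqrt{\chi_j(\theta)\chi_j(\theta')}$ times an independent fair sign. With sums over active cells, put

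$$G=1+\gamma\sum_j(u_j+u_j')\varphi_j,\qquad U=(1+xa)(1+yb),$$

$$f^0=GU,\qquad f^1=GU+xy\,A\sum_j\omega_j\varphi_j .$$

Here $f^0$ uses the null signs and $f^1$ uses the alternative signs. Both functions are $1+O(\ell^{-4})$.

After normalization, $f^0$ is conditionally independent and $f^1$ has conditional covariance $\psi=A\sum_j\omega_j\varphi_j/G$. This function vanishes on cell boundaries, is bounded by $2A$, and is $2A\ell^2/h$-Lipschitz. Its Hölder constant is at most $4A\ell^2h^{-s}<1$.

**Step 3: Exact agreement.** Fix $k\le k_0$ points $o_i=(x_i,y_i,z_i)$ in one tile. Let

$$\rho^0=\mathbb E\prod_if^0(o_i),\qquad\rho^1=\mathbb E\prod_if^1(o_i).$$

Both lie in $[1/2,2]$. Call the tile *bad* if two of its points share a cell $j$ and one of the following $L+2$ patterns occurs among its other points:

- **(a)** a third point lies in $I_L(j)$;
- **(b$_i$)** a third point lies in $I_i(j)$ and a fourth lies in $I_{L-1-i}(j)$, where $0\le i<L$;
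- **(c)** a third and a fourth point share a cell.

We show that

$$\rho^0=\rho^1\quad\text{if the tile is not bad.} \tag{5}$$

Given $\theta,\theta'$, the cells are independent. A point that is alone in its cell, or lies in an inactive cell, contributes $U(o_i)$ in both constructions. The only remaining case is that exactly two points, say $z_1,z_2$, share an active cell $j$, and all other points are alone.

The conditional mean of $(u_j+u_j')^2$ is $2\pm2W_j$. Therefore $\rho^0-\rho^1$ equals $\varphi_j(z_1)\varphi_j(z_2)$ times

$$4\gamma^2\,\mathbb E\Big[W_j\prod_iU(o_i)\Big]-A^2x_1x_2y_1y_2\,\mathbb E\Big[\chi_j(\theta)\chi_j(\theta')\prod_{i\ge3}U(o_i)\Big]. \tag{6}$$

Let $F(\theta)=\prod_i(1+x_ia(z_i))$. Since $\chi(\pm1)=0$, integration by parts gives $\mathbb E[F\,\mathcal D_j\chi_j]=\mathbb E[\chi_j\,\mathcal D_jF]$. Summing over ordered pairs,

$$\mathcal D_jF=\beta\sum_{i\ne i'}x_ix_{i'}\,Q_j(z_i,z_{i'})\prod_{i''\ne i,i'}(1+x_{i''}a(z_{i''})),$$

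where

$$Q_j(z,z')=\sum_t\varsigma_t\,\varphi_{I_{t_1}(j)}(z)\,\varphi_{I_{t_2}(j)}(z').$$

The kernel $Q_j$ is symmetric. For $z\in j$ it telescopes:

$$Q_j(z,z')=\sum_{i=0}^L\varphi_{I_i(j)}(z')-\sum_{i=0}^{L-1}\varphi_{I_i(j)}(z')=\varphi_{I_L(j)}(z').$$

So $Q_j(z_1,z_2)=1$. Since (a) fails, $Q_j(z_1,z_i)=Q_j(z_2,z_i)=0$ for $i\ge3$. Moreover, $Q_j$ vanishes outside $\bigcup_{i<L}I_i(j)\times I_{L-1-i}(j)$. Since every (b$_i$) fails, it vanishes on all pairs of the other points. Hence

$$\mathcal D_jF=2\beta x_1x_2\prod_{i\ge3}(1+x_ia(z_i)).$$

The same calculation applies to $F'(\theta')=\prod_i(1+y_ib(z_i))$. As $16\gamma^2\ell^{-8}\beta^2=A^2$, the two terms of (6) cancel. This proves (5).

**Step 4: Approximate agreement.** For every configuration of $k\le k_0$ points in a tile,

$$|\rho^0/\rho^1-1|\le\delta_0:=\ell^C\varepsilon^2. \tag{7}$$

To see this, expand $\rho^1$ in the summands $xyA\omega_j\varphi_j$. The linear terms have mean zero, and the higher terms total $O(k^2A^2)$. What remains of $\rho^0-\rho^1$ is $\mathbb E[\Xi FF']$. Here $\Xi$ is the difference between the two constructions of $\mathbb E[\prod_iG(z_i)\mid\theta,\theta']$. It is an odd function of the vector $(W_j)$, and $|\Xi|\le2$.

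We use two symmetries of the law of $\theta$. Because $\chi$ is even and $\chi'$ is odd, negating both layers of any one $t$ leaves every $W_j$ unchanged. Negating the first layer of every $t$, an operation we call $\iota$, negates every $W_j$.

Let $\bar F$ be the average of $F$ over the group generated by the operations of the first kind. Put $\tilde F=(\bar F-\bar F\circ\iota)/2$, and define $\tilde F'$ likewise. The symmetries give

$$\mathbb E[\Xi FF']=\mathbb E[\Xi\tilde F\tilde F'] .$$

Apply $\iota$ one $t$ at a time. Write $F_{\tau_1,\tau_2}$ for $F$ with the two layers of $t$ multiplied by $\tau_1,\tau_2\in[-1,1]$. Each step changes $\bar F$ by an average of terms

$$\pm\tfrac12\,(F_{1,1}+F_{-1,-1}-F_{1,-1}-F_{-1,1}).$$

These are $O(k^2\beta)$, because $|\partial_{\tau_1}\partial_{\tau_2}F_{\tau_1,\tau_2}|\le2k^2\beta$. Hence $\tilde F$ and $\tilde F'$ are $O(Lk^2\beta)$. Since $\beta=O(\ell^8\varepsilon)$, (7) follows.

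**Step 5: Reweighting bad tiles.** We build a random factor $V(z)$, independent of everything above. For each pattern $e$, introduce independent fair *auxiliary* signs:

- for (a), one for each level-$L$ cube;
- for (b$_i$), one for each level-$i$ cube and a separate one for each level-$(L-1-i)$ cube;
- for (c), one for each tile.

For each pattern $e$ and cell $j$, draw independently a fair sign $\xi_{e,j}$ and a sign $\zeta_{e,j}$ with mean $\kappa\in[0,1]$. Let $\xi'_{e,j}$ be the product of $\xi_{e,j}$, $\zeta_{e,j}$ and the auxiliary signs of pattern $e$ whose cubes contain $j$.

The *visible* signs are all the $\xi$ and $\xi'$, together with the auxiliary signs of patterns other than (c). Define

$$V_\kappa(z)=1+\gamma\cdot(\text{sum of the visible signs whose cube or cell contains }z).$$

Then $V_\kappa=1+O(\ell^{-3})$. For $k\le k_0$ points in a tile, $r(\kappa):=\mathbb E\prod_iV_\kappa(z_i)$ lies in $[1/2,2]$.

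Expand this product, so that each point picks either $1$ or $\gamma$ times one visible sign above it. Let $\mathcal O$ be the set of $(e,j)$ for which $\xi'_{e,j}$ is picked an odd number of times. Substitute the definition of $\xi'$. The product of the picked signs has mean $\kappa^{|\mathcal O|}$ if every independent fair sign then occurs an even number of times, and mean zero otherwise. So $r$ is a polynomial with nonnegative coefficients.

In a nonzero term, each $(e,j)\in\mathcal O$ requires two points in $j$, one picking $\xi'_{e,j}$ and one picking $\xi_{e,j}$. If $|\mathcal O|\ge2$, pattern (c) occurs. If $\mathcal O=\{(e,j)\}$, further points must pick the auxiliary signs of $e$ above $j$. Then $e$ is not (c), and pattern $e$ occurs. Thus $r$ is constant when the tile is not bad.

Conversely, pattern (a) supplies the term $\gamma^3\kappa$, and (b$_i$) supplies $\gamma^4\kappa$. Pattern (c) with two different cells supplies $\gamma^4\kappa^2$, and with a single cell it implies (a). So on a bad tile

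$$\gamma^4/2\le r'(\kappa)\le8\qquad(1/4\le\kappa\le3/4), \tag{8}$$

where the upper bound follows from convexity and $0\le r\le2$.

Set $\kappa_\pm=\frac12\pm8\delta_0/\gamma^4$, which lie in $[1/4,3/4]$, and define

$$f_*=V_{1/2}\,f^1,\qquad f_\pm=V_{\kappa_\pm}\,f^0 .$$

On a tile with at most $k_0$ points,

$$\frac{\mathbb E\prod_i f_\pm(o_i)}{\mathbb E\prod_i f_*(o_i)}=\frac{r(\kappa_\pm)}{r(1/2)}\cdot\frac{\rho^0}{\rho^1}. \tag{9}$$

This equals $1$ if the tile is not bad. On a bad tile, (8) shows that the first factor is at least $1+2\delta_0$ for $f_+$ and at most $1-2\delta_0$ for $f_-$. By (7), the ratio (9) is then at least $1$ for $f_+$ and at most $1$ for $f_-$. In both cases it is within $\ell^C\varepsilon^2$ of $1$.

**Step 6: The priors.** For $\bullet\in\{-,+,*\}$, tilt the law of $f_\bullet$ by the weight $(\int f_\bullet\,d\lambda)^m$. Let $\Pi_\bullet$ be the resulting law of the density $f_\bullet/\int f_\bullet\,d\lambda$. These densities are $1+O(\ell^{-3})$ and belong to $\mathcal P$. Those drawn from $\Pi_\pm$ belong to $\mathcal P_0$.

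Because of the tilt, the mixture density is proportional to the untilted mean

$$\rho_\bullet=\mathbb E\prod_{i=1}^mf_\bullet(o_i).$$

This mean factorizes over tiles, since the untilted variables of different tiles are independent.

Under $\Pi_*$ we have $\mathbb E_P|\psi|\ge\frac A2\int\sum_j|\omega_j|\varphi_j\,dz$. Before tilting, the integral is an average of $H^{-d}$ independent variables in $[0,1]$, each with mean at least $1/4-o(1)$. By Hoeffding's inequality it is below $1/8$ with probability at most $\exp(-cm\ell^{10})$. Tilting multiplies probabilities by at most $4^m$. As $A\ge16\varepsilon$, the mass outside $\mathcal P_1(\varepsilon)$ is negligible.

**Step 7: Conclusion.** Under any $P\in\mathcal P$, the expected number of ordered tuples of sample points that witness a bad tile is at most

$$\bar\pi:=C\big(m^3h^dH_L^d+Lm^4h^{2d}+m^4h^{2d}H^d\big)\le\ell^C(m/M)^4=\ell^Cv .$$

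The three terms correspond to (a), (b) and (c), and we used $H_L=h/H$ and $H_iH_{L-1-i}=2h$. Take $C_1$ large enough that $\bar\pi\le1$.

Let $\mathcal G$ be the event that every tile has at most $k_0$ points and at most $k_0$ tiles are bad. The first condition fails with negligible probability by (T4). Witnesses in different tiles use disjoint, hence independent, observations. So the second condition fails with probability at most $\bar\pi^{k_0}/k_0!$, which is also negligible.

Let $\mathcal B$ be the event that some tile is bad, and put $\Lambda_\pm=\rho_\pm/\rho_*$. Multiplying (9) over the tiles gives, on $\mathcal G$,

$$0\le\pm(\Lambda_\pm-1)\le\delta_1\mathbf 1_{\mathcal B},\qquad\delta_1=\ell^C\varepsilon^2 .$$

Moreover, $q_\pm/q_*=\Lambda_\pm/\mathbb E_{q_*}\Lambda_\pm$, and $\mathcal B$ has $q_*$-probability at most $2\bar\pi$. Therefore

$$(1-2\delta_1\bar\pi)\,q_-\le q_*\le(1+2\delta_1\bar\pi)\,q_+,\qquad\chi^2(q_+\|q_*)\le\mathbb E_{q_*}(\Lambda_+-1)^2\le2\delta_1^2\bar\pi .$$

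In this range $\delta=\varepsilon^2v$, so (1) and (2) follow.

#### Large subsets: $m\ge M\ell^{-C_1}$

Let $\Pi_\pm$ be the point mass at $\lambda$. Let $h$ be the smallest power of two with $h^s\ge4\ell^2\varepsilon$, and use the $D=h^{-d}\ge M^2\ell^{-C}$ cells of side $h$. Under $\Pi_*$ take $g=1$, $a=b=0$ and $\psi=2\varepsilon\sum_j\omega_j\varphi_j$, with independent fair signs $\omega_j$. All these laws lie in $\mathcal P_1(\varepsilon)$ and have density $1+O(\varepsilon)$.

Let $T$ be the number of pairs of points that share a cell. Its law is the same under both mixtures. By (T4), outside a negligible event, two bounds hold:

- every cell has at most $\ell^2(1+m/D)$ points;
- at most $\ell^2(1+m\min(1,m/D))$ points land in a previously occupied cell, since this count is dominated by $\mathrm{Bin}(m,\min(1,m/D))$.

Multiplying them gives $T\le4\ell^4(1+m^2/D)\le\ell^C(m/M)^2$.

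Condition on locations that satisfy this bound. Under $\lambda$, the products $\xi_i=x_iy_i$ are independent fair signs. The likelihood ratio of the alternative mixture is

$$\Lambda=\sum_E\prod_{i\in E}2\varepsilon\,\varphi_{j(i)}(z_i)\,\xi_i ,$$

where $j(i)$ is the cell of $z_i$ and $E$ ranges over the index sets with an even number of points in each cell. Each such set is a disjoint union of some of the $T$ pairs. So (T2) with $q=\ell^2$ gives

$$\|\Lambda-1\|_q^2\le(1+16\ell^4\varepsilon^4)^T-1\le\Delta_0^2,\qquad\Delta_0=\ell^{C'}\delta ,$$

for a constant $C'$. Here we used $\delta\ge\ell^{-3C_1}\varepsilon^2m/M$. We take the constant of the lemma to be at least $2C'+1$. Its hypothesis then gives $\Delta_0\le1/\ell$, which justifies the last inequality.

By Markov's inequality, $|\Lambda-1|>e\Delta_0$ has conditional null probability at most $e^{-\ell^2}$. By Cauchy–Schwarz, its conditional probability under the alternative mixture is at most $2e^{-\ell^2/2}$.

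Let $\mathcal G$ be the event that the bound on $T$ holds and $|\Lambda-1|\le e\Delta_0$. Then $q_*/q_\pm=1+O(\Delta_0)$ on $\mathcal G$. This gives (2), and it gives (1) because $v\le1$. ∎

### B.3 Proof of Theorem 1

***Attainment by the product ensemble.*** Since $\delta\le v$, we have $\eta\le1/2$. Under the null the product has mean at most one, so Markov's inequality gives the level.

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$ and $|\log(1+x)|\le2|x|$. Put $I=c_0^2\delta^2/(C_0v)$. Under the alternative, each $\log(1+\eta S_k)$ has mean at least $I/4$ and variance at most $I$. Chebyshev's inequality gives power $0.9$ once $KI$ exceeds an absolute constant.

***Attainment by the abstaining ensemble.*** For each subset,

$$\Pr(\text{report},\,\sigma_k=1)-\Pr(\text{report},\,\sigma_k=-1)=\mathbb ES_k .$$

Under the null, given the set of reporting subsets, the reported p-values are therefore independent and super-uniform. This gives the level.

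Let $\zeta_k=-\Phi^{-1}(p_k)$ if subset $k$ reports, and $\zeta_k=0$ otherwise. Then $\mathbb E\zeta_k=\sqrt{2/\pi}\,\mathbb ES_k$ and $\mathbb E\zeta_k^2=\mathbb E|S_k|\le C_0v$. Suppose the alternative holds and $K\ge CK_\star$. By Chebyshev's inequality, $\sum_k\zeta_k\ge Kc_0\delta/2$ with probability at least $0.95$. By Markov's inequality, at most $20C_0Kv$ subsets report with probability at least $0.95$. For large $C$,

$$Kc_0\delta/2>\Phi^{-1}(0.95)\sqrt{20C_0Kv},$$

so the test rejects when both events occur.

***Lower bound.*** Take $C$ large. Since $1\le K\le\delta^{-2}\ell^{-C}$, the hypothesis of Lemma 2 holds. Also $K$ is at most a power of $1/\varepsilon$, so $K$ times a negligible quantity is negligible.

Draw $P_1,\dots,P_K$ independently, either all from $\Pi_+$ or all from $\Pi_*$. The subsets are then i.i.d. from the corresponding mixture. By (1) and (T1), the two laws of the full data are within $1/(2\ell)$ in total variation. A level-$0.05$ test thus has average power at most $0.05+1/(2\ell)$. Discarding the negligible event that some $P_k\notin\mathcal P_1(\varepsilon)$ proves the claim. ∎

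### B.4 Proof of Theorem 2

***Attainment.*** In the plain ensemble,

$$\Pr(p_k\le u)=u+\min(u,1-u)\,\mathbb ES_k ,$$

so $p_k$ is super-uniform under the null. The variable $-\Phi^{-1}(p_k)$ has mean $\sqrt{2/\pi}\,\mathbb ES_k$ and second moment $1$. Chebyshev's inequality gives power $0.9$ once $K(c_0\delta)^2$ exceeds an absolute constant.

***Lower bound.*** As before, Lemma 2 applies, and for large $C$ we have $K\Delta^2\le1/(4\ell^2)$. Draw the $P_k$ independently from $\Pi_*$. The $p_k$ are then independent. Let $F_k$ be their distribution functions.

Each $p_k$ is super-uniform under both null mixtures. Apply the upper bound in (2) to the event $\{p_k\le u\}$ and the lower bound to its complement. For a negligible $\tau$, this gives

$$F_k(u)\le(1+\Delta)u+\tau,\qquad 1-F_k(u)\ge(1-\Delta)(1-u)-\tau .$$

Hence $F_k\le F_\Delta+\tau$, where $F_\Delta(u)=u+\Delta\min(u,1-u)$. The law $F_\Delta$ has density $1\pm\Delta$ on the two halves of $[0,1]$, so its $\chi^2$ divergence from the uniform law is $\Delta^2$.

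Move the lowest $\tau$ of the mass of $F_k$ to the point $1$. The resulting law $\tilde F_k$ is within $\tau$ of $F_k$ in total variation and satisfies $\tilde F_k\le F_\Delta$. Let $T_k=\tilde F_k^{-1}\circ F_\Delta$, where $\tilde F_k^{-1}$ is the quantile function. Then $T_k(u)\ge u$, and $T_k$ maps the law $F_\Delta$ to $\tilde F_k$.

For independent uniform $U_k$, the variables $T_k(U_k)$ are independent and super-uniform. Definition 3 therefore gives

$$\mathbb E\,\Psi(T_1(U_1),\dots,T_K(U_K))\le0.05 .$$

By (T1), replacing the $U_k$ by independent draws from $F_\Delta$ raises this mean by at most $\sqrt K\Delta\le1/(2\ell)$. The inputs of $\Psi$ then have the laws $\tilde F_k$. So the average power of the ensemble is at most $0.05+1/(2\ell)+K\tau$. Discarding the negligible event that some $P_k\notin\mathcal P_1(\varepsilon)$ completes the proof. ∎

### B.5 Proof of Proposition 1

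Let $\bar P$ and $\bar Q$ be finite mixtures of the null and alternative laws of one subset. Under drift, $\bar P^{\otimes K}$ and $\bar Q^{\otimes K}$ are mixtures of null and alternative laws of the full data. A successful test therefore gives

$$0.85\le\mathrm{TV}(\bar P^{\otimes K},\bar Q^{\otimes K})\le K\,\mathrm{TV}(\bar P,\bar Q).$$

By (T3), there is a test $\phi$ on one subset with $\inf_Q\mathbb E_Q\phi-\sup_P\mathbb E_P\phi\ge0.8/K$. The statistic $S=\phi-\sup_P\mathbb E_P\phi$ lies in $[-1,1]$. Its mean is at most $0$ under the null and at least $0.8/K$ under the alternative. By the attainment argument in Appendix B.4, the plain ensemble built from $S$ succeeds with $\lceil CK^2\rceil$ subsets. ∎
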